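# Limits of spatial smoothing for backward SPDEs, with and without reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the Laplacian smooths the solution of the backward SPDE $dY=-(\frac12\Delta Y+g(Z))dt+Z\,dB$ on $\mathbb R^d$, which defines the space-dependent risk measure of Øksendal, Sulem and Zhang. Let $g$ be convex, Lipschitz and not affine. Then the best order of spatial smoothness valid for all square integrable data, before the terminal time and measured in $L^p$ in space and $L^q$ in time ($2\le p,q\le\infty$), is exactly $2+1/p+2/q$. In particular the critical Sobolev exponent is $7/2$, even for smooth drivers and data. For non-affine Lipschitz $C^3$ drivers with bounded Hessian we find the sharp bound on the Hausdorff dimension of the singular times. For bounded data and drivers with Lipschitz gradient, the solution is always analytic in space before the terminal time if and only if $g$ is a polynomial of degree at most two. Finally, for convex Lipschitz drivers, the reflected equation has $C^{1,1}$ solutions for all smooth bounded data if and only if $\nabla g$ is Lipschitz.

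**Keywords:** Backward SPDEs, reflected backward SPDEs, optimal regularity, singular times, risk measures.

**MSC(2020):** Primary 60H15. Secondary 35B65, 60H10, 91G70.

## 1 Introduction

Consider a market whose agents are labelled by $x\in\mathbb R^d$, and let $F(x)$ be the random position of agent $x$ at time $T$. Øksendal, Sulem and Zhang [ØSZ, Section 5] (see also [ØSZ2]) measure the risk of this position by $-Y(t,x)$, where $(Y,Z)$ solves the backward SPDE (BSPDE)

$$dY(t,x)=-\Big[\tfrac12\Delta Y(t,x)+g(Z(t,x))\Big]dt+Z(t,x)\,dB(t),\qquad Y(T,x)=F(x).\tag{1.1}$$

Here $B$ is an $m$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. The driver $g:\mathbb R^m\to\mathbb R$ satisfies $g(0)=0$, and in [ØSZ] it is convex. The Laplacian models interaction between neighbouring agents.

How smooth does this interaction make the risk? If $F$ is deterministic, or if $g$ is affine, then $Y(t,\cdot)$ is a convolution with the heat kernel, and so is analytic. By analogy with semilinear heat equations, one expects a smooth driver to give a smooth solution in general.

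This expectation is false. The process $Z$ is controlled only in $L^2$ in time, so at bounded cost it can look like $Nx_1$ during a period of length $N^{-2}$. The function $g(Nx_1)$ varies on the scale $1/N$, and in that period the heat flow cannot erase this scale. We determine exactly how much regularity survives.

- For every convex, Lipschitz, non-affine driver, the critical smoothness is $2+1/p+2/q$ for $p,q\in[2,\infty]$ (Theorem 2.1).
- For Lipschitz $C^3$ drivers with bounded Hessian, the times at which $Y$ has smoothness at most $\sigma\in(2,4]$ at a given point form a set of dimension at most $(\sigma-2)/2$. This is sharp for each such non-affine driver. For suitable data, analytic in $x$, there is no $t<T$ at which $Y(t,\cdot)$ is $C^5$ on any open set (Theorem 3.1).
- For bounded data and drivers with Lipschitz gradient, polynomials of degree at most two give analytic solutions. These include the entropic driver. For every other such driver, the second derivatives obey no universal modulus of continuity (Theorem 4.1).
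- For convex Lipschitz drivers, the $C^{1,1}$ regularity of the classical obstacle problem extends to the reflected BSPDE with smooth bounded data exactly when $\nabla g$ is Lipschitz (Theorem 5.1).

We treat only the model equation, with constant coefficients and a driver depending on $z$ alone. The negative results apply to any class of equations that contains it.

The $L^2$ theory of (1.1) goes back to [HP]. Solutions in $L^2(H^2)$ are obtained for semilinear equations in [LX], and for equations with obstacles in [TY]. Weak solutions of quasi-linear reflected BSPDEs are treated in [QW]. The closest earlier work is that of Tang and Wei [TW]. They construct solutions of linear and semilinear BSPDEs in $C^{2+\alpha}(\mathbb R^d;L^2(\Omega\times(0,T)))$, $\alpha<1$. Schauder estimates with random coefficients are developed in [LTY]. These papers allow more general equations than ours. For (1.1), Theorem 2.1 reaches the endpoint of the scale of [TW] and shows that nothing lies beyond it. We are not aware of an earlier regularity ceiling caused by the dependence of the driver on $Z$.

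Several of our tools have precedents. That composition can limit smoothness was discovered by Dahlberg [D], and the exponent $1+1/p$ for composition with convex functions is due to Bourdaud and Meyer [BM] and Savaré [S]. Counting singular times follows Scheffer [Sc], and the examples in Section 3 resemble Jaffard's saturating functions [J]. Section 4 uses Angenent's parameter trick [A]. For differentiability and analytic expansions of quadratic BSDEs, see [AID] and [KP]. For the deterministic $C^{1,1}$ theorem, see [BK].

Section 2 identifies the critical exponent and Section 3 studies singular times. Section 4 deals with bounded data and quadratic drivers. Section 5 applies the methods to the reflected equation.

## 2 Sharp smoothing for convex Lipschitz drivers

We write $E_t=E[\,\cdot\,|\mathcal F_t]$ and $\delta_hf(x)=f(x+h)-f(x)$. The kernel and semigroup of $\frac12\Delta$ are $p_t$ and $P_t$. A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$.

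In Sections 2 and 3, $g$ is Lipschitz with constant $K$, and $F\in L^2(\Omega,\mathcal F_T;L^2(\mathbb R^d))$. Then (1.1) has a unique solution with $Y$ continuous in $L^2(\mathbb R^d)$ and $E\sup_t\|Y(t)\|_2^2+E\int_0^T\|Z(t)\|_2^2dt<\infty$; see [HP] and [QW, Section 3.1].

Put $f=g(Z)$ and fix $S'\le T$. By martingale representation,

$$Y(S')=EY(S')+\int_0^{S'}\Theta_0(r)\,dB(r),\qquad f(s)=Ef(s)+\int_0^s\Theta(s,r)\,dB(r).$$

For $t\le S'$ we then have ([HP]; see also [TW, Theorem 3.3])

$$Y(t)=E_t\Big[P_{S'-t}Y(S')+\int_t^{S'}P_{s-t}f(s)\,ds\Big],\tag{2.1}$$

$$Z(t)=P_{S'-t}\Theta_0(t)+\int_t^{S'}P_{s-t}\Theta(s,t)\,ds.\tag{2.2}$$

For a random field $\varphi$, define

$$\|\varphi\|_{p,q,S}=\Big\|\,\big\|(E|\varphi(t,x)|^2)^{1/2}\big\|_{L^q((0,S),dt)}\Big\|_{L^p(\mathbb R^d,dx)}.$$

We measure smoothness by fifth differences, which detect every order below five.

**Theorem 2.1** (Critical exponent) *For $p,q\in[2,\infty]$ put $\sigma(p,q)=2+\frac1p+\frac2q$.*

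*(i) Suppose that $g$ is convex, or that $p=\infty$. For every $F$ and every $S<T$ there is a constant $C$ such that*

$$\|\delta_h^5Y\|_{p,q,S}\le C|h|^{\sigma(p,q)},\qquad |h|\le1.$$

*(ii) Suppose that $g$ is not affine, and let $\omega$ be a modulus. There are Gaussian variables $\xi_0,\xi_1$ such that, for $F(x)=(\xi_0+\xi_1x_1)e^{-|x|^2/2}$, all $p,q\in[2,\infty]$ and all $S\in(0,T)$,*

$$\limsup_{h\to0}\frac{\|\delta_h^5Y\|_{p,q,S}}{|h|^{\sigma(p,q)}\,\omega(|h|)}=\infty .$$

Take $p=q=2$ and $\omega(r)=1/\log(2/r)$. The description of Sobolev spaces by differences gives the following.

**Corollary 2.2** *Let $g$ be convex, Lipschitz and not affine. Then $Y\in L^2(\Omega\times(0,S);H^\sigma(\mathbb R^d))$ for all $F$, all $S<T$ and all $\sigma<7/2$. For some $F$ as in (ii), this fails for every $\sigma>7/2$.*

We need three lemmas for part (i).

**Lemma 2.3** *We have $\|p_\cdot(y)\|_{L^2(0,T)}\le C|y|^{1/2-d}e^{-c|y|^2}$. Moreover, for $|h|\le1$, $0<\lambda<1$ and $1\le r\le2$,*

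$$\int\|\delta_hp_\cdot(y)\|_{L^2(0,T)}\,dy\le C|h|^\lambda,\qquad \int\|\delta_h^3p_\cdot(y)\|_{L^r(0,T)}\,dy\le C|h|^{2/r}.$$

**Proof.** The first claim follows from

$$p_s(y)\le Cs^{-1/4}|y|^{1/2-d}e^{-c|y|^2},\qquad s\le T.\tag{2.3}$$

Let $(k,r,\lambda')$ be either $(1,2,\lambda)$ or $(3,r,2/r)$. In both cases $\lambda'\le2/r$, $\lambda'<k$ and $(d+k)r>2$.

For $|y|\ge2k|h|$, the mean value theorem gives

$$|\delta_h^kp_s(y)|\le C|h|^k(\sqrt s+|y|)^{-d-k}e^{-c|y|^2}.$$

The $L^r$ norm in $s$ is at most $C|h|^k|y|^{\lambda'-d-k}$, whose integral over this region is $C|h|^{\lambda'}$.

For $|y|\le2k|h|$, use $|\delta_h^kp_s|\le C|h|^ks^{-(d+k)/2}$ when $s\ge|h|^2$. When $s\le|h|^2$, apply (2.3) to each translate. Both parts contribute at most $C|h|^{2/r}$. □

**Lemma 2.4** *For $S<T$, $|h|\le1$ and $0<\lambda<1$,*

$$\|\delta_hZ\|_{\infty,2,S}+\|\delta_hZ\|_{2,2,S}\le C|h|,\qquad\|\delta_h^2Z\|_{\infty,2,S}\le C|h|^{1+\lambda},\qquad\|\delta_h^2Z\|_{2,2,S}\le C|h|^2 .$$

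**Proof.** Write $[\varphi]_S(x)=(E\int_0^S|\varphi(t,x)|^2dt)^{1/2}$ and $\kappa_k(y)=\|\delta_h^kp_\cdot(y)\|_{L^2(0,T)}$. Let $S<S'\le T$ and $j,k\in\{0,1\}$. We claim that

$$[\delta_h^{j+k}Z]_S\le |h|^{j+k}R+\kappa_k*[\delta_h^jf]_{S'},\tag{2.4}$$

where $R\in L^2\cap L^\infty$ does not depend on $h$.

For the first term of (2.2), use $|\delta_h^np_{S'-t}(y)|\le C|h|^ne^{-c|y|^2}$ for $t\le S$, together with $[\Theta_0]_{S'}\in L^2$. For the second term, apply the Cauchy–Schwarz inequality in $s$, then Minkowski's inequality, then the Itô isometry. This proves (2.4).

We use (2.4) finitely many times, each time decreasing the horizon by an arbitrarily small amount. Note that $|f|\le K|Z|$ and $|\delta_hf|\le K|\delta_hZ|$.

By Lemma 2.3, $\kappa_0\in L^\rho$ with $1-1/\rho=1/(4d)$. By Young's inequality, each use of (2.4) with $j=k=0$ lowers the reciprocal integrability exponent of $[Z]$ by $1/(4d)$. After $2d$ steps we have $[Z]_S\in L^\infty$.

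Next, $(j,k)=(0,1)$ gives $\|\delta_hZ\|_{\infty,2,S}\le C|h|^{3/4}$, and then $(j,k)=(1,1)$ gives $\|\delta^2_hZ\|_{\infty,2,S}\le C|h|^{3/2}$. Iterating the identity $2\delta_h=\delta_{2h}-\delta_h^2$ until the increment has size of order one, we obtain $\|\delta_hZ\|_{\infty,2,S}\le C|h|$. One more use of $(j,k)=(1,1)$ gives the exponent $1+\lambda$.

Finally, $|\xi|^2\int_0^\infty e^{-s|\xi|^2}ds=1$. Hence Plancherel's theorem and the Cauchy–Schwarz inequality in (2.2) give

$$\|\delta_h^{j+1}Z\|_{2,2,S}\le C|h|^{j+1}+|h|\,\|\delta_h^jf\|_{2,2,S'}.$$

Take $j=0$ and then $j=1$. □

**Lemma 2.5** *If $g$ is convex and $\varphi\in L^2(\mathbb R^d;\mathbb R^m)$, then*

$$\|\delta_h^2g(\varphi)\|_2^2\le6K^2\|\delta_h\varphi\|_2\,\|\delta_h^2\varphi\|_2 .$$

**Proof.** Put $w=\delta_h^2g(\varphi)$ and $A=|\delta_h\varphi|+|\delta_h\varphi(\cdot+h)|$. Then $|w|\le KA$. Convexity gives $w\ge-K|\delta_h^2\varphi|$, so $|w|\le w+2K|\delta_h^2\varphi|$. Therefore

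$$\int w^2\le K\int Aw+2K^2\int A|\delta_h^2\varphi| =K\int\delta_{-h}A\;\delta_hg(\varphi)+2K^2\int A|\delta_h^2\varphi| .$$

Now use $\|A\|_2\le2\|\delta_h\varphi\|_2$ and $\|\delta_{-h}A\|_2\le2\|\delta_h^2\varphi\|_2$. □

**Proof of Theorem 2.1 (i).** Fix $S<S'<T$. Lemma 2.4 gives $\|\delta_h^2f\|_{\infty,2,S'}\le C|h|$. If $g$ is convex, Lemmas 2.4 and 2.5 give $\|\delta_h^2f\|_{2,2,S'}\le C|h|^{3/2}$. By Hölder's inequality,

$$\|\delta_h^2f\|_{p,2,S'}\le C|h|^{1+1/p}.$$

Apply $\delta_h^5$ to (2.1). The first term has norm $O(|h|^5)$. The second term is

$$E_t\int_t^{S'}\!\!\int\delta_h^3p_{s-t}(y)\,\delta_h^2f(s,x-y)\,dy\,ds .$$

Let $1/r=1/2+1/q$. By Minkowski's inequality and Young's inequality in time, the norm of this term is at most

$$\int\|\delta_h^3p_\cdot(y)\|_{L^r(0,T)}dy\;\|\delta_h^2f\|_{p,2,S'}\le C|h|^{1+2/q}\,|h|^{1+1/p}.\qquad\square$$

### 2.1 Explicit solutions and optimality

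Let $\gamma(t,\cdot)=P_{T-t}(e^{-|\cdot|^2/2})$. Then $P_{T-t}(x_1e^{-|x|^2/2})=x_1\gamma(t,x)/(1+T-t)$. For deterministic $\alpha,\beta\in L^2(0,T;\mathbb R^m)$, take

$$F(x)=\Big(\int_0^T\alpha\,dB+x_1\int_0^T(1+T-t)\beta(t)\,dB(t)\Big)e^{-|x|^2/2}.\tag{2.5}$$

By (2.1), (2.2) and uniqueness, $Z$ is deterministic and

$$Z(t,x)=(\alpha(t)+\beta(t)x_1)\gamma(t,x),\qquad Y(t)=P_{T-t}E_tF+V(t),\qquad V(t)=\int_t^TP_{s-t}g(Z(s))\,ds.\tag{2.6}$$

The field $P_{T-t}E_tF$ is centred and smooth in $x$.

If $g$ is not affine, fix $a,b\in\mathbb R^m$ such that $G(y)=g(a+by_1)$ is not affine. For $c\in\mathbb R^d$ and $N\ge1$, define the *burst*

$$Z^{c,N}(s,x)=\big(a+bN(x_1-c_1)\big)\,\gamma(s,x)/\gamma(s,c).$$

It has the form (2.6), with $|\alpha|+|\beta|\le C_cN$. The map $y\mapsto Z^{c,N}(s,c+y/N)$ is Lipschitz with constant $C_c$. If $c_1'=c_1$, then

$$|Z^{c,N}(s,c'+y/N)-a-by_1|\le C_c(1+|y|)\big(|c'-c|+|y|/N\big).\tag{2.7}$$

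**Lemma 2.6** *Let $G$ be any continuous function of polynomial growth, and let $\mu\ne0$ be a positive measure on $[0,\infty)$. Assume either that $\mu$ is finite with compact support, or that $G$ is Lipschitz, $n=5$, and $\mu$ has bounded mass on unit intervals. If $\int\delta_\eta^nP_\tau G\,\mu(d\tau)\equiv0$ for all $\eta\in\mathbb R^d$, then $G$ is a polynomial.*

**Proof.** In the second case the integral converges, because

$$|\delta_\eta^5P_\tau G|\le C\min(|\eta|,|\eta|^5\tau^{-2}).\tag{2.8}$$

The multiplier $\int e^{-\tau|\xi|^2/2}\mu(d\tau)$ is smooth and positive for $\xi\neq0$. So $(e^{i\eta\cdot\xi}-1)^n\hat G=0$ away from the origin, for every $\eta$. Hence $\hat G$ is supported at the origin. □

**Proof of Theorem 2.1 (ii).** A Lipschitz polynomial is affine. So Lemma 2.6 and continuity give $\eta\in\mathbb Re_1$, $y_1^0\in\mathbb R$ and $c_0,\kappa\in(0,\frac12)$ such that $|\delta_\eta^5P_\tau G(y)|\ge3c_0$, with constant sign, whenever $1\le\tau\le1+2\kappa$ and $|y_1-y_1^0|\le\kappa$.

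Put $t_k=2^{-k}T$ and $\varepsilon_k=2^{-k}\kappa$. Let $Z=Z^{0,N_k}$ on $[t_k,t_k+\varepsilon_kN_k^{-2}]$ for $k\ge1$, and let $Z=0$ elsewhere. The $N_k$ are chosen successively and large, with $N_k^{-2}\le t_k/10$. Since $\sum\varepsilon_k<\infty$, we have $\alpha,\beta\in L^2$.

Let $h_k=\eta/N_k$, and consider the points $(t,x)$ with

$$1\le N_k^2(t_k-t)\le1+\kappa,\qquad|N_kx_1-y_1^0|\le\kappa,\qquad|(x_2,\dots,x_d)|\le\kappa'.$$

By scaling and (2.7), the $k$-th burst contributes at least $2c_0\varepsilon_kN_k^{-2}$ in absolute value to $\delta_{h_k}^5V(t,x)$, provided $\kappa'$ is a small constant and $N_k$ is large.

Bursts with index greater than $k$ end before time $t$ and contribute nothing. Bursts with smaller index start after time $t+t_k$. They contribute at most $C_kN_k^{-5}$, with $C_k$ independent of $N_k$.

Since $EY=V$, for large $N_k$ and $t_k<S$ we get

$$\|\delta_{h_k}^5Y\|_{p,q,S}\ge c\,\varepsilon_kN_k^{-2-1/p-2/q},$$

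with $c>0$ independent of $k$. It remains to require also that $\omega(|h_k|)\le4^{-k}$. □

## 3 Singular times

The example above is singular near one instant. We now show that singularities can occur at all times, and we count the strong ones. With bars denoting averages, put

$$\operatorname{osc}_r(\varphi,x)=\overline{\int}_{|h|\le r}\,\overline{\int}_{|y-x|\le r}|\delta_h^5\varphi(y)|\,dy\,dh,\qquad H(t,x)=\liminf_{r\to0}\frac{\log\operatorname{osc}_r(Y(t),x)}{\log r}.$$

This is a pointwise Hölder exponent in the mean. If $Y(t,\cdot)$ is $C^\sigma$ near $x$ with $\sigma\le5$, then $H(t,x)\ge\sigma$.

**Theorem 3.1** (Dimension of singular times) *Let $g\in C^3$ have bounded first and second derivatives.*

*(i) For every $F$ and every $x$, almost surely, $H(t,x)\ge2$ for all $t<T$ and*

$$\dim_{\rm H}\{t<T:H(t,x)\le\sigma\}\le\frac{\sigma-2}2,\qquad2<\sigma\le4.\tag{3.1}$$

*(ii) If $g$ is not affine, there is an $F$ of the form (2.5) with the following property. Almost surely, for all $x\in\mathbb Q^d$, equality holds in (3.1) for every $\sigma\in(2,4]$, and $H(t,x)\le4$ for every $t<T$. In particular, for no $t<T$ and no $\sigma>4$ is $Y(t,\cdot)$ of class $C^\sigma$ on a nonempty open set.*

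**Proof of (i).** Fix $S<S'<T$ and $\lambda<1$. By Taylor's formula,

$$|\delta_h^2f|\le C\big(|\delta_h^2Z|+|\delta_hZ|^2+|\delta_hZ(\cdot+h)|^2\big).$$

So Lemma 2.4 gives

$$E\int_0^{S'}|\delta_h^2f(s,z)|\,ds\le C|h|^{1+\lambda}\quad\text{for a.e. }z.\tag{3.2}$$

For $|h|\le r$ we have

$$\overline{\int}_{|y-x|\le r}|\delta_h^3p_s(y-z)|\,dy\le Cr^3(r+\sqrt s+|x-z|)^{-d-3}.$$

This follows from $\|p_s\|_1=1$ if $\sqrt s+|x-z|\le8r$, and from the mean value theorem otherwise.

Let $r=2^{-n}$ and $I_j=[jr^2,(j+1)r^2]\cap[0,S]$. Put

$$\Psi_j(s,z)=r^3\big(r+|s-jr^2|^{1/2}+|z|\big)^{-d-3},\qquad A_j=\overline{\int}_{|h|\le r}\int_0^{S'}\!\!\int\Psi_j(s,x-z)|\delta_h^2f(s,z)|\,dz\,ds\,dh .$$

By (2.1), for $t\in I_j$,

$$\operatorname{osc}_r(Y(t),x)\le Cr^5E_t\|Y(S')\|_2+C\,E_tA_j .$$

Both sides are continuous in $t$, so this holds almost surely for all $t\in I_j$. Moreover $\sum_j\Psi_j(s,z)\le Cr(r+|z|)^{-d-1}$, and the integral of the right side in $z$ is bounded. Hence (3.2) gives $\sum_jEA_j\le Cr^{1+\lambda}$.

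Fix $\sigma'<5$, and call $I_j$ *bad* if $\sup_tE_tA_j>r^{\sigma'}$. By Doob's inequality, the expected number of bad intervals is at most $Cr^{1+\lambda-\sigma'}$. Every $t\le S$ with $H(t,x)<\sigma'$ lies in a bad interval for infinitely many $n$.

If $\sigma'<1+\lambda$, there are almost surely only finitely many bad intervals in total. Otherwise, for $2D>\sigma'-1-\lambda$, the sum of $|I|^D$ over all bad intervals of all generations has finite expectation. So the set of such $t$ has dimension at most $D$. Let $\lambda\uparrow1$ and $S\uparrow T$, and use all rational $\sigma'$. □

**Proof of (ii).** *Step 1: a uniform lower bound.* Let $\mathcal M$ be the set of positive measures on $[0,\infty)$ that have mass at least $1$ on $[0,2]$ and mass at most $2$ on every open interval of length one. This set is vaguely compact. There are $R,c_0>0$ such that

$$\overline{\int}_{|\eta|\le R}\,\overline{\int}_{|y|\le R}\Big|\int\delta_\eta^5P_\tau G(y)\,\mu(d\tau)\Big|\,dy\,d\eta\ge2c_0\qquad\text{for all }\mu\in\mathcal M.\tag{3.3}$$

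Indeed, the left side is continuous in $\mu$ by (2.8). For each $\mu$ it is positive for all large $R$, by Lemma 2.6. Compactness then gives (3.3).

*Step 2: construction.* Let $(c_k,D_k)$ run through $\mathbb Q^d\times(\mathbb Q\cap(0,1])$, each pair occurring infinitely often. Start from $Z_0=0$ and $N_0=1$. At stage $k$ write $(c,D)=(c_k,D_k)$. Choose $\varepsilon\in(0,1)$ small and then $N=N_k\ge 2N_{k-1}$ large, and put

$$M=N^{2D},\qquad\ell=\varepsilon N^{-2-2D},\qquad J_k=[0,T]\cap\bigcup_{j\ge0}[j/M,\,j/M+\ell].$$

Let $Z_k=Z^{c,N}$ at times in $J_k$, and $Z_k=Z_{k-1}$ at other times. Let $V_k$ be the corresponding function in (2.6). Below, $C_k$ denotes constants that do not depend on $N_k$.

We have $|J_k|\le(T+1)\varepsilon N^{-2}$. So $\varepsilon$ can be fixed such that $\int_{J_k}(|\alpha|^2+|\beta|^2)\le2^{-k}$ for every $N$. The coefficients of $Z_k$ then converge in $L^2$, and their limits define $F$ and $V$.

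Also $\|V_k-V_{k-1}\|_\infty\le C_k/N_k$. We make this at most $2^{-k}N_{k-1}^{-5}$, so that

$$\|V-V_k\|_\infty\le N_k^{-5}.\tag{3.4}$$

*Step 3: oscillation at stage $k$.* Let $\mathcal E_k$ be the set of $t\in[0,T-2N^{-2}]$ such that $0\le j/M-t\le N^{-2}$ for some $j$. Fix $t\in\mathcal E_k$, and split the integral defining $V_k(t)$ according to whether $s\in J_k$.

Outside $J_k$, the function $g(Z_{k-1}(s))$ has third derivatives bounded by $C_k$. Since $\|\delta_h^2p_s\|_1\le C(|h|^2/s)^{3/4}$, this part has fifth differences at most $C_k|h|^{9/2}$.

At the point $c+y/N$, the part over $J_k$ equals

$$\ell\int P_\tau G_\tau(y)\,\mu(d\tau),\qquad G_\tau(y)=g\big(Z^{c,N}(t+\tau N^{-2},c+y/N)\big).$$

Here $\mu$ is the image of $\ell^{-1}1_{J_k\cap[t,T]}\,ds$ under $\tau=N^2(s-t)$, and $\mu\in\mathcal M$. By (2.7) and (2.8), for $|y|,|\eta|\le R$,

$$|\delta_\eta^5P_\tau(G_\tau-G)(y)|\le C_k\min\{(1+\tau)/N,\,(1+\tau)^{-2}\}.$$

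The $\mu$-integral of this bound tends to $0$ as $N\to\infty$, uniformly on $\mathcal M$. Combining this with (3.3) and (3.4), we can take $N$ so large that

$$\operatorname{osc}_{R/N}(V(t),c)\ge c_0\ell-C_kN^{-9/2}\ge N^{-2-2D-1/k}\qquad\text{for all }t\in\mathcal E_k .$$

*Step 4: conclusion.* The difference $Y(t)-V(t)$ is smooth. So $H(t,c)\le2+2D$ whenever $t\in\mathcal E_k$ for infinitely many $k$ with $(c_k,D_k)=(c,D)$. For $D=1$ this includes every $t<T$.

For $D<1$, the set $\mathcal E_k$ consists, apart from its two ends, of intervals of length $M_k^{-1/D}$ with spacing $1/M_k$. Pass to a subsequence along which $\log M_{k-1}/\log M_k\to0$. We obtain a Cantor set in which each interval of level $k-1$ contains $m_k\asymp M_kM_{k-1}^{-1/D}$ intervals of level $k$, separated by gaps of at least $e_k=1/(2M_k)$. By [F, Example 4.6], its dimension is at least

$$\liminf_k\frac{\log(m_1\cdots m_{k-1})}{-\log(m_ke_k)}=D.$$

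Let $D\uparrow(\sigma-2)/2$ and use (i). □

## 4 Bounded data and quadratic drivers

In this section $F$ is bounded and measurable, and

$$|g(z)-g(z')|\le C(1+|z|+|z'|)|z-z'|.\tag{4.1}$$

Let $W$ be a $d$-dimensional Brownian motion independent of $B$, and let $(\mathcal G_t)$ be the augmented filtration of $\mathbf B=(B,W)$. We define $Y$ by the usual probabilistic representation of (1.1). That is, $Y(t,x)=y_t$, where $(y,\mathbf z)$, with $\mathbf z=(z,\zeta)$, solves

$$y_s=F(x+W_T-W_t)+\int_s^Tg(z_r)\,dr-\int_s^Tz_r\,dB_r-\int_s^T\zeta_r\,dW_r,\qquad t\le s\le T.\tag{4.2}$$

The variable $Y(t,x)$ is $\mathcal F_t$-measurable. In the Lipschitz $L^2$ setting this representation agrees with the variational solution; see [QW, Section 5].

**Theorem 4.1** (Rigidity) *Suppose that $\nabla g$ is Lipschitz.*

*(i) For every bounded $F$ and every $t<T$ there is a constant $C$ such that $|\delta_h^2Y(t,x)|\le C|h|^2$ a.s., for all $x$ and $|h|\le1$.*

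*(ii) If $g$ is a polynomial of degree at most two, then for every bounded $F$ and every $t<T$, the map $x\mapsto Y(t,x)\in L^\infty(\Omega)$ is real analytic.*

*(iii) Otherwise, for every modulus $\omega$ there are bounded variables $\xi_0,\xi_1$ such that, for $F=\xi_0+\xi_1\sin x_1$,*

$$\limsup_{h\to0}\frac{\|\delta_h^3Y(0,\cdot)\|_\infty}{|h|^2\omega(|h|)}=\infty.$$

*In particular, $Y(0,\cdot)$ does not have second derivatives with modulus of continuity $O(\omega)$.*

Put

$$\|f\|_*=\sup_\tau\Big\|E\Big[\int_\tau^T|f_s|\,ds\,\Big|\,\mathcal G_\tau\Big]\Big\|_\infty,\qquad\|\mathbf z\|_{\rm BMO}=\big\||\mathbf z|^2\big\|_*^{1/2},$$

where the supremum is over stopping times. We use the following facts from [Ka, Chapters 2 and 3]. If $\|\theta\|_{\rm BMO}\le\Lambda$, then:

- the stochastic exponential of $\int\theta\,d\mathbf B$ is the density of a probability $Q$, and it satisfies a conditional reverse Hölder inequality with some exponent greater than one;
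- $\int_0^T|\theta|^2ds$ has moments of all orders;
- the BMO norms under $P$ and $Q$ are equivalent.

All constants depend only on $\Lambda$. Applying the last fact to $\sqrt{|f|}$ shows that the norms $\|f\|_*$ under $P$ and $Q$ are equivalent as well.

**Lemma 4.2** *Let $\|\theta\|_{\rm BMO}\le\Lambda$, $\xi\in L^\infty$ and $\|f\|_*<\infty$. The equation*

$$y_s=\xi+\int_s^T(\theta\cdot\mathbf z+f)\,dr-\int_s^T\mathbf z\,d\mathbf B$$

*has a unique solution with $y$ bounded and $\mathbf z\in{\rm BMO}$. It satisfies $\|y\|_\infty+\|\mathbf z\|_{\rm BMO}\le C_\Lambda(\|\xi\|_\infty+\|f\|_*)$.*

**Proof.** By Girsanov's theorem the solution is $y_s=E^Q[\xi+\int_s^Tf\,dr\,|\,\mathcal G_s]$, which gives the bound on $y$. Itô's formula for $y^2$ bounds the BMO norm of $\mathbf z$ under $Q$, and hence under $P$. □

By [Ko], a BSDE with bounded terminal value and a continuous driver bounded by $C(1+|\mathbf z|^2)$ has a solution with $y$ bounded. Itô's formula for an exponential of $y$ bounds $\|\mathbf z\|_{\rm BMO}$ in terms of $C$, $T$ and $\|y\|_\infty$. Under (4.1), the difference of two solutions satisfies a linear equation as in Lemma 4.2. So (4.2) has a unique such solution, and

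$$|Y^F(t,x)-Y^{F'}(t,x)|\le\|F-F'\|_\infty.\tag{4.3}$$

**Proof of Theorem 4.1 (i) and (ii).** Fix $(t,x)$, and let $\xi$ be the terminal value in (4.2). For $v\in\mathbb R^d$, let $(y^v,\mathbf z^v)$ solve (4.2) with the same $\xi$ but with driver $g(z)+v\cdot\zeta$. Removing the drift $v$ from $W$ by Girsanov's theorem gives

$$y_t^v=Y(t,x+(T-t)v).\tag{4.4}$$

The BMO norms of $\mathbf z^v$ are bounded for bounded $v$, uniformly in $x$.

(i) Let $w=h/(T-t)$. The difference $y^{v+w}-y^v$ solves a linear equation with terminal value $0$ and source $w\cdot\zeta^v$. By Lemma 4.2, $\|\mathbf z^{v+w}-\mathbf z^v\|_{\rm BMO}\le C|w|$.

Next, $y^{2w}-2y^w+y^0$ solves a linear equation with terminal value $0$ and $\theta=(\nabla g(z^w),w)$. Its source $f$ satisfies

$$|f|\le C|z^{2w}-z^w|^2+C|z^w-z^0|^2+|w|\,|\zeta^{2w}-\zeta^0| .$$

Thus $\|f\|_*\le C|w|^2$, and Lemma 4.2 and (4.4) prove (i).

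(ii) Let $\mathcal R(\xi,f)$ be the integrand $\mathbf z$ given by Lemma 4.2 with $\theta=0$. The map

$$\Phi(v,\mathbf z)=\mathbf z-\mathcal R(\xi,\,g(z)+v\cdot\zeta)$$

is a continuous polynomial from $\mathbb R^d\times{\rm BMO}$ to BMO, and its zeros are the pairs $(v,\mathbf z^v)$.

Its derivative in $\mathbf z$ at $(0,\mathbf z^0)$ is $\mathbf u\mapsto\mathbf u-\mathcal R(0,\theta\cdot\mathbf u)$, where $\theta=(\nabla g(z^0),0)$. This map is invertible. Indeed, the preimage of $\mathbf w$ is $\mathbf w+\mathbf u'$, where $\mathbf u'$ is given by Lemma 4.2 with terminal value $0$ and $f=\theta\cdot\mathbf w$.

By the analytic implicit function theorem, $v\mapsto\mathbf z^v$ is analytic near $0$. Hence so is $y^v_t=E[\xi+\int_t^T(g(z^v)+v\cdot\zeta^v)dr\,|\,\mathcal G_t]$, and (4.4) proves (ii). □

For (iii) we need bounded versions of the bursts. A *configuration of level* $\rho>0$ consists of bounded functions $\alpha,\beta:[0,1]\to\mathbb R^m$ that vanish on $[0,s_0]$ for some $s_0>0$. For $0<\varepsilon<T$, put $\tilde B_s=\varepsilon^{-1/2}B_{\varepsilon s}$, $M^0=\int\alpha\,d\tilde B$ and $M^1=\int\beta\,d\tilde B$. Define

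$$\tau=1\wedge\inf\{s:|M_s^1|=\rho\ \text{ or }\ |M_s^0|=1+2\|\alpha\|_{L^2}\},\qquad F^\varepsilon(x)=\sqrt\varepsilon\,M^0_\tau+e^{T/2}M^1_\tau\sin x_1 .$$

For small $\varepsilon$ we have $\|F^\varepsilon\|_\infty\le(1+e^{T/2})\rho$. The *profile* of the configuration is

$$U(y)=\int_0^1P(\tau>s)\,E\,g\big(\alpha_s+\beta_s(y_1+W_s^1)\big)\,ds .$$

**Lemma 4.3** *Under (4.1), $\varepsilon^{-1}Y^{F^\varepsilon}(0,\sqrt\varepsilon\,y)\to U(y)$ as $\varepsilon\to0$, for every $y\in\mathbb R^d$.*

**Proof.** Let $x=\sqrt\varepsilon\,y$. Let $(\bar y,\bar{\mathbf z})$ solve (4.2) with $t=0$ and driver $0$. Then $\bar y_0=0$ and

$$\bar z_r=1_{\{r<\varepsilon\tau\}}\big(\alpha_{r/\varepsilon}+\varepsilon^{-1/2}e^{r/2}\beta_{r/\varepsilon}\sin(x_1+W_r^1)\big).$$

Hence $|\bar z_r|\le C(1+|W_r|/\sqrt\varepsilon)$. So $\Xi=\int_0^\varepsilon|g(\bar z_r)|dr$ satisfies $\|\Xi\|_{L^q}\le C_q\varepsilon$ for all $q<\infty$. By dominated convergence, $\varepsilon^{-1}E\int_0^\varepsilon g(\bar z_r)dr\to U(y)$.

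Let $(\hat y,\hat{\mathbf z})$ be the solution with driver $g$ minus $(\bar y,\bar{\mathbf z})$. It vanishes after time $\varepsilon$. It solves a linear equation with source $g(\bar z)$ and a coefficient $\theta$ that is bounded in BMO uniformly in $\varepsilon$.

The reverse Hölder inequality gives $|\hat y_r|\le C\,E[\Xi^q|\mathcal G_r]^{1/q}$ for some $q<\infty$. By Doob's inequality, $\hat y^*=\sup_r|\hat y_r|$ satisfies $\|\hat y^*\|_{L^4}\le C\varepsilon$. Itô's formula for $\hat y^2$ then gives

$$E\int_0^\varepsilon|\hat z|^2dr\le4E[\hat y^*\Xi]+4E\Big[(\hat y^*)^2\int_0^\varepsilon|\theta|^2dr\Big]\le C\varepsilon^2 .$$

By (4.1) and the Cauchy–Schwarz inequality, $E\int_0^\varepsilon|g(z)-g(\bar z)|dr\le C\varepsilon^{3/2}$. Since $Y(0,x)=E\int_0^\varepsilon g(z_r)dr$, the lemma follows. □

**Lemma 4.4** *Assume (4.1). Let either $n=2$ and $\omega\equiv1$, or $n=3$ and $\omega$ be a modulus with $\omega(r)\ge r$. Suppose that for all $\rho,A>0$ there are a configuration of level $\rho$ and points $y,\eta$ such that*

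$$|\delta_\eta^nU(y)|>A|\eta|^2\omega(0+).\tag{4.5}$$

*Then there is a terminal value $F=\xi_0+\xi_1\sin x_1$, with $\xi_0,\xi_1$ bounded, such that*

$$\limsup_{h\to0}\frac{\|\delta_h^nY(0,\cdot)\|_\infty}{|h|^2\omega(|h|)}=\infty.$$

**Proof.** The datum $F^\varepsilon$ depends only on the increments of $B$ on $[\varepsilon s_0,\varepsilon]$. By uniqueness, and since $g(0)=0$, the process $z$ of its solution vanishes outside this interval. This has two consequences.

First, $Y^{F^\varepsilon}(0,\cdot)$ is the image of a bounded function under $P_{\varepsilon s_0}$. So all its derivatives are bounded.

Second, suppose that $F_1,\dots,F_k$ are such data with disjoint intervals. Then $g(\sum z^j)=\sum g(z^j)$, and hence $Y^{F_1+\dots+F_k}(0)=\sum Y^{F_j}(0)$.

We choose data $F_k$ and increments $h_k\to0$ recursively. Given the earlier stages, there is a constant $C_k$ with

$$\|\delta_h^nY^{F_1+\dots+F_{k-1}}(0)\|_\infty\le C_k|h|^2\omega(|h|),\qquad|h|\le1 .$$

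Choose $\rho\le2^{-k}$ such that $8(1+e^{T/2})\rho\le2^{-k}|h_j|^2\omega(|h_j|)$ for all $j<k$. Next choose a configuration satisfying (4.5) with $A=C_k+k+1$.

Finally put $F_k=F^\varepsilon$ and $h_k=\sqrt\varepsilon\,\eta$. By Lemma 4.3 we can take $\varepsilon$ so small that the time interval of $F_k$ precedes all those already used, that $\sqrt\varepsilon\,(1+2\|\alpha\|_{L^2})\le\rho$, that $|h_k|\le1/k$, and that

$$\|\delta_{h_k}^nY^{F_k}(0)\|_\infty\ge A|h_k|^2\omega(|h_k|).$$

Let $F=\sum F_k$. By (4.3), the stages after $k$ change $\delta_{h_k}^nY(0)$ by at most $|h_k|^2\omega(|h_k|)$. Therefore $\|\delta_{h_k}^nY^F(0)\|_\infty\ge k|h_k|^2\omega(|h_k|)$. □

**Proof of Theorem 4.1 (iii).** Enlarging $\omega$, we may assume that $\omega(r)\ge r$.

If $g$ were a polynomial on every line, its growth would force $\delta_b^3g\equiv0$ for all $b$, and $g$ would be a polynomial of degree at most two. So some function $G(y)=g(a+by_1)$ is not a polynomial.

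Take $(\alpha,\beta)=(a,b)$ on $(\frac12,1]$, and zero on $[0,\frac12]$. At any level, $U=\int_{1/2}^1P(\tau>s)P_sG\,ds$, and the weight is positive. By Lemma 2.6, $\delta_\eta^3U(y)\ne0$ for some $y,\eta$. This is (4.5), so Lemma 4.4 applies. □

## 5 Application to the reflected equation

The risk minimising stopping problem of [ØSZ] leads to the reflected BSPDE

$$du=-\Big[\tfrac12\Delta u+g(Z)\Big]dt-\eta(dt,x)+Z\,dB,\qquad u\ge L,\qquad(u-L)\,\eta(dt,x)=0,\qquad u(T)=\phi,\tag{5.1}$$

where $\eta$ is nondecreasing in $t$.

We call the data *regular* if $L(t,x)=L(0,x)+\int_0^tL'(s,x)ds$ is adapted, $\phi\ge L(T)$, and $L(0,\cdot)$, $L'$ and $\phi$ are bounded by a deterministic constant together with their spatial derivatives up to order four.

As in Section 4, $u(t,x)$ is the value at time $t$ of the BSDE (4.2) with terminal function $\phi$, now reflected at $L(s,X_s)$, where $X_s=x+W_s-W_t$. See [EKPPQ], and [QW, Section 5] for the link with variational solutions. The associated stopping problem uses stopping times of $(\mathcal G_t)$. We do not use the representation by stopping times of $B$ alone in [ØSZ, Theorem 4.1].

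**Theorem 5.1** (Optimal regularity with reflection) *Let $g$ be convex and Lipschitz.*

*(i) If $\nabla g$ exists and is Lipschitz, then for all regular data there is a constant $C$ such that $|\delta_h^2u(t,x)|\le C|h|^2$ a.s., for all $t\in[0,T]$, $x\in\mathbb R^d$ and $|h|\le1$.*

*(ii) Otherwise there are regular data, with $L$ constant and $\phi=\xi_0+\xi_1\sin x_1$, for which $u(0,\cdot)\notin C^{1,1}(\mathbb R^d)$.*

Thus the conclusion of (i) fails, for instance, for the coherent driver $g(z)=|z|$.

**Proof of (i).** A Girsanov transformation with the constant drift $\nabla g(0)$ allows us to assume that $g\ge0$.

Put $v=u-L$, $\psi=\phi-L(T)$ and $f_L=L'+\frac12\Delta L$. After subtracting $L(s,X_s)$, we have $v(t,x)=y_t^{t,x}$, where

$$y_s=\psi(X_T)+\int_s^T\big(g(z_r)+f_L(r,X_r)\big)dr+k_T-k_s-\int_s^T\mathbf z\,d\mathbf B,\qquad y\ge0,\qquad\int y\,dk=0 .$$

We use three standard facts.

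- By [EKPPQ, Proposition 4.2], $0\le dk\le(g(z)+f_L)^-\,ds\le C\,ds$.
- Apply Itô's formula to the squared difference of two solutions. The reflection terms have the favourable sign, so
$$\|y^{t,x}-y^{t,x'}\|_\infty+\|z^{t,x}-z^{t,x'}\|_{\rm BMO}\le C|x-x'|.\tag{5.2}$$
- Hence $v(s,\cdot)$ has a Lipschitz version, and by uniqueness $y_s^{t,x}=v(s,X_s)$ a.s. for each $s$.

*Step 1: semiconvexity.* Let $y^\pm$ and $y^0$ start from $x\pm h$ and $x$ at time $t$, and put $D=y^++y^--2y^0$. Linearise $g$ at $z^0$, and let $Q$ be the corresponding measure. For every stopping time $\tau\in[t,T]$,

$$D_t=E^Q\Big[D_\tau+\int_t^\tau R_r\,dr+\int_t^\tau d(k^++k^--2k^0)\,\Big|\,\mathcal G_t\Big],\tag{5.3}$$

where $|R|\le C(|h|^2+|z^+-z^0|^2+|z^--z^0|^2)$. By (5.2), $\|R\|_*\le C|h|^2$, under $P$ and hence under $Q$. Also $|D_T|\le C|h|^2$.

Let $\tau$ be the first zero of $y^0$, or $T$ if there is none. Then $k^0$ is constant up to $\tau$, and $D_\tau\ge-C|h|^2$. So $D_t\ge-C|h|^2$. Thus $v(t,x)+C|x|^2$ is convex in $x$.

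*Step 2: an inequality at a single time.* We claim that

$$P_sv(t,\cdot)\le2v(t,\cdot)+Cs,\qquad0<s\le1.\tag{5.4}$$

For $t\le r\le r'\le T$, put $\bar v(r)=E_tv(r,\cdot)$ and $\nu(r,r')=\bar v(r)-P_{r'-r}\bar v(r')$. The equation started at time $r$ shows that $\nu(r,r')=\nu'+\nu''$, where

$$\nu'(x)=E_t\int_r^{r'}g(z_a^{r,x})\,da\ge0,\qquad\operatorname{Lip}\nu'\le C\sqrt{r'-r},\qquad|\nu''|\le C(r'-r).\tag{5.5}$$

The Lipschitz bound follows from (5.2) and the Cauchy–Schwarz inequality. In particular, $\|(I-P_s)\nu(r,r')\|_\infty\le Cs$ whenever $r'-r\le s$. Also $\|(I-P_s)\bar v(T)\|_\infty\le Cs$.

If $s>T-t$, these two bounds and the identity $v(t)=P_{T-t}\bar v(T)+\nu(t,T)$ prove (5.4).

If $s\le T-t$, put $r_j=(t+2^js)\wedge T$. Then

$$\bar v(r_0)=P_{T-r_0}\bar v(T)+\sum_{j\ge0}P_{r_j-r_0}\,\nu(r_j,r_{j+1}).$$

For $a>0$ we have

$$\|(I-P_s)^2P_a\varphi\|_\infty\le Cs^2\min\{a^{-2}\|\varphi\|_\infty,\;a^{-3/2}\operatorname{Lip}\varphi\}.$$

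By this and (5.5), applying $(I-P_s)^2$ to the term with index $j\ge1$ gives at most $Cs2^{-j}$. The term with $j=0$ and the terminal term give at most $Cs$. Hence $\|(I-P_s)^2\bar v(r_0)\|_\infty\le Cs$.

Now write $v(t)=P_s\bar v(r_0)+\nu_0$, where $\nu_0=\nu(t,r_0)$. Then

$$P_sv(t)-2v(t)+\bar v(r_0)=(I-P_s)^2\bar v(r_0)+(P_s-I)\nu_0-\nu_0\le Cs,$$

because $\nu_0\ge-Cs$ by (5.5). Since $\bar v(r_0)\ge0$, this proves (5.4).

*Step 3: semiconcavity.* Suppose that $v(r,x_0)=0$ and $|x-x_0|\le2|h|$. By Step 1, the nonnegativity of $v$, and (5.4),

$$v(r,x)\le\overline{\int}_{|y-x|\le|h|}v(r,y)\,dy+C|h|^2\le C\,P_{|h|^2}v(r,\cdot)(x_0)+C|h|^2\le C_0|h|^2 .$$

Increase $C_0$ so that also $D_T\le C_0|h|^2$. It follows that $D_r\le C_0|h|^2$ on $\{y_r^+=0\}\cup\{y_r^-=0\}$, for $dr\otimes dP$-almost every point.

Let $\tau$ be the first time at which $D\le C_0|h|^2$. The processes $k^\pm$ are absolutely continuous, so they are constant up to $\tau$. Then (5.3) gives $D_t\le C|h|^2$. Together with Step 1 and the regularity of $L$, this proves (i). □

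**Proof of (ii).** Let $\mathcal N$ be a standard normal variable. For $a\in\mathbb R^m$, $|e|=1$ and $\varsigma>0$, put

$$\Gamma(a,e,\varsigma)=\frac{d^2}{dr^2}\,E\,g\big(a+(r+\varsigma\mathcal N)e\big)\Big|_{r=0}\ \ge0 .$$

If $\Gamma$ were bounded, then letting $\varsigma\to0$ would show that $g$ is semiconcave. Being convex, $g$ would then have a Lipschitz gradient. So $\Gamma$ is unbounded.

Given $\rho$ and $(a,e,\varsigma)$, define $s_0$ by $\varsigma^2\log(1/s_0)=\rho^2/4$. Take $\alpha_s=a$ and $\beta_s=\varsigma e/\sqrt s$ on $(s_0,1]$, and zero on $[0,s_0]$. Doob's inequality gives $P(\tau=1)\ge\frac12$. The profile $U$ is smooth, and

$$\partial_1^2U(0)=\int_{s_0}^1P(\tau>s)\,\frac{\varsigma^2}s\,\Gamma(a,e,\varsigma)\,ds\ \ge\ \frac{\rho^2}8\,\Gamma(a,e,\varsigma).$$

At each fixed level $\rho$ this can be made arbitrarily large. So (4.5) holds with $n=2$ and $\omega\equiv1$.

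Lemma 4.4 now gives a bounded $\phi=\xi_0+\xi_1\sin x_1$ with $Y^\phi(0,\cdot)\notin C^{1,1}(\mathbb R^d)$. Take $L\equiv-\|\phi\|_\infty$. By (4.3) we have $Y^\phi\ge L$, and therefore $u=Y^\phi$. □
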